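# The mirror state of the asymmetric stochastic block model near the Kesten-Stigum transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic block model with two groups of unequal sizes and equal average degree, the Kesten-Stigum (KS) bifurcation is continuous when the asymmetry $\bar m$ satisfies $\bar m^2<1/3$. Simulations show that Belief Propagation (BP) then often reaches a second fixed point, which violates the Nishimori identities. We determine the nature of this *mirror state* slightly above the KS threshold. It is governed by a second critical asymmetry, independent of the degree,
$$\bar m_*=\sqrt{(4-\sqrt5)/11}=0.40044\ldots$$
For every admissible degree, we prove that parallel BP started from small messages with an arbitrarily weak bias of the wrong sign is attracted to a state anticorrelated with the labels. The size of the graph diverges before the number of iterations. The messages converge if $|\bar m|<\bar m_*$ and do not converge if $|\bar m|>\bar m_*$. For large degree we compute the free entropy of the posterior at fixed overlap with the labels, in closed form, to leading order near the threshold. This shows that the mirror state is a metastable state of the posterior, with exponentially long lifetime, and that it breaks replica symmetry at the same $\bar m_*$.

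## I. Introduction

The phase diagrams of Bayesian inference problems are usually derived on the Nishimori line, where the messages of BP are true conditional probabilities. An algorithm that does not know the labels has no reason to stay on this line.

Ricci-Tersenghi, Semerjian and Zdeborová [1] met this issue in the stochastic block model (SBM) [2] with two groups of sizes $(1\pm\bar m)N/2$. Their expansion of the cavity equations gives a continuous transition for $\bar m^2<1/3$. Yet in their simulations at $\bar m=0.4$, BP reached two different fixed points with comparable probabilities, and only one satisfied the Nishimori identities. They explained the other by continuity from $\bar m=0$, where it is the spin-flipped copy of the first. At larger asymmetry BP stopped converging to it, which they tentatively attributed to replica symmetry breaking.

Continuity says nothing at fixed asymmetry close to the threshold. We therefore ask for the typology of this second branch. Does it bifurcate from the KS point? Is it a state of the posterior measure? Is it replica symmetric when it appears? We answer these questions for all $0<\bar m^2<1/3$, in two independent ways. The first follows BP at finite degree, and the second analyses the posterior at large degree. Both give the same critical asymmetry $\bar m_*$. In particular, a problem with a continuous transition can have a glassy metastable state immediately above its threshold.

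Earlier rigorous work on the cavity equations concerns laws that satisfy the Nishimori identities. This holds for the expansions at the KS point [3–5], the large degree analysis [6] and the uniqueness theorems [7,8], so none of them sees the mirror state. Instabilities of the Nishimori line were studied for compressed sensing in [9]. The link between convergence of message passing and the de Almeida-Thouless condition [10] is classical, see [11,12].

Glassy states in the easy phase were predicted in [13,14], by non-rigorous methods, for problems with a *discontinuous* transition. The free entropy at fixed overlap is the Franz-Parisi potential [15]. For Gaussian observations, Guionnet, Ko, Krzakala and Zdeborová [16] expressed it as an infinite-dimensional variational problem, which we solve near the threshold. The one-step form of the solution is familiar from the Landau theory of Potts glasses [17].

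Section II gives the definitions and the results. Section III treats BP and Section IV the posterior. Section V lists what remains open. Two estimates are deferred to the Appendices.

## II. Cavity equations and main results

### A. The model

We assume $0<\bar m^2<1/3$ throughout. The labels $\sigma_i=\pm1$ are independent with mean $\bar m$, and we standardize them as $s_i=(\sigma_i-\bar m)/\sqrt{1-\bar m^2}$. We write $x_-<x_+$ for the two values of $s_i$, $\pi$ for their law, and $\langle\cdot\rangle$ for the average over $\pi$. Then $\langle x\rangle=0$, $x_+x_-=-1$, and $x^2=1+\kappa x$ with $\kappa=\langle x^3\rangle$. Set
$$g=\frac{\kappa^2}{2}=\frac{2\bar m^2}{1-\bar m^2}\in(0,1),\qquad g_*=\frac{3-\sqrt5}{2}.$$
The number $g_*$ solves $(1-g)^2=g$ and corresponds to $|\bar m|=\bar m_*$.

Each edge $ij$ is present independently with probability $d(1+\theta s_is_j)/N$. We call $\theta\ne0$ *admissible* if all the numbers $1+\theta xx'$ are positive. This implies $|\theta|<1$, and it holds for every $\theta\in(0,1)$. The signal-to-noise ratio is
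$$\lambda=d\theta^2=1+\epsilon,$$
and the KS threshold is $\epsilon=0$.

### B. Belief Propagation

A probability law on $\{x_\pm\}$ can be written $\pi(x)(1+xy)$, where $y\in\mathsf X=[x_-,x_+]$ is its mean. Its variance is $V(y)=1+\kappa y-y^2$. In these coordinates the BP equations of [1], with parallel updates and no damping, are
$$y^{t+1}_{i\to j}=\frac{\langle xz(x)\rangle}{\langle z(x)\rangle},\qquad z(x)=e^{-d\theta\bar y^tx}\prod_{k\in\partial i\setminus j}(1+\theta x\,y^t_{k\to i}).\tag{1}$$
The marginal $y_i^{t+1}$ uses the product over all of $\partial i$, and $\bar y^t=N^{-1}\sum_iy_i^t$.

We start from $y^0_{i\to j}=y_i^0=\delta\tau_i$. Given the labels and the graph, the $\tau_i$ are independent, with $\mathbb P(\tau_i=x)=\pi(x)(1+\beta s_ix)$. Thus $\delta$ is the amplitude of the initial messages and $\beta$ is their bias towards the truth. The Nishimori line is $\beta=\delta$.

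For fixed $t$, local convergence to the Poisson tree shows that the empirical law of $(s_i,y_i^t)$ converges in probability, as $N\to\infty$, to a law $P_t$. These laws obey the cavity recursion $P_{t+1}=\Phi P_t$. Here $\Phi P$ is the law of $(s,Y)$, where:

- $s$ has law $\pi$;
- the incoming pairs $(s',y)$ form a Poisson process of intensity $d(1+\theta ss')P$;
- $Y$ is given by (1) with $\bar y=P(y)$.

The same construction describes the triples $(s_i,y_i^t,y_i^{t+1})$. We follow three observables,
$$m_t=\lim_N\frac1N\sum_is_iy_i^t,\qquad v_t=\lim_N\frac1N\sum_i(y_i^t)^2,\qquad D_t=\lim_N\frac1N\sum_i(y_i^{t+1}-y_i^t)^2 .$$

### C. Main results

#### 1. The two attractors of Belief Propagation

**Theorem 1.** Fix $\bar m$ and an admissible $\theta$. There are $\epsilon_0,\delta_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $d=(1+\epsilon)/\theta^2$, the map $\Phi$ has two fixed points $P_\pm$ with the following properties for all $0<|\beta|\le\delta\le\delta_0$.

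(a) $P_t$ converges weakly to $P_{\operatorname{sign}\beta}$. Up to errors $O(\epsilon^{3/2})$,
$$m_+=v_+=\frac{\epsilon}{1-g},\qquad m_-=-\frac{(1-g)\,\epsilon}{1+g-g^2},\qquad v_-=\frac{\epsilon}{1+g-g^2}.$$

(b) If $\beta>0$, or if $|\bar m|<\bar m_*$, then $D_t\to0$ exponentially fast.

(c) If $\beta<0$ and $|\bar m|>\bar m_*$, the messages do not converge. Every limit point of $D_t$ equals
$$\frac{2(3g-1-g^2)}{g(1+g-g^2)}\,\epsilon+O(\epsilon^{3/2})>0 .$$

Taking $\beta=\delta$ shows that $P_+$ satisfies the Nishimori identities. We call $P_-$ the mirror state.

Only the sign of the bias matters, however small its size. This suggests why the two outcomes had comparable probabilities in [1], since a random start has an accidental bias of random sign. We do not prove a statement for $\beta=0$ at finite $N$. The value $\bar m=0.4$ simulated in [1] happens to lie less than $5\times10^{-4}$ below $\bar m_*$.

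#### 2. The free entropy at fixed overlap

For a configuration $\underline x\in\{x_\pm\}^N$, let $L(\underline x)$ be the likelihood of the graph, divided by its probability under the Erdős-Rényi law with edge probability $d/N$. For an interval $A$ define
$$Z(A)=\sum_{\underline x:\ N^{-1}\sum_is_ix_i\in A}\pi^{\otimes N}(\underline x)\,L(\underline x).$$
This is proportional to the posterior probability that the overlap lies in $A$.

Let $\mu_c=\sqrt g/(2(1-g))$, and let $q=q(\mu)$ be the positive root of $(2-g)q^2=q+\mu^2$. Define
$$\Psi(\mu)=\begin{cases}-\dfrac1{48(1-g)}+\dfrac{\mu^2}{4}+\dfrac{g\mu^3-\sqrt g\,|\mu|^3}{3},&|\mu|\le\mu_c,\\[3mm]\dfrac{\mu^2}2+\dfrac{g\mu^3}3-\dfrac{\mu^2q}2-\dfrac{q^2}4+\dfrac{(2-g)q^3}6,&|\mu|\ge\mu_c.\end{cases}\tag{2}$$

**Theorem 2.** (a) Fix $\bar m$ and $K,\eta>0$. For every sufficiently small $\epsilon>0$ there is $d_0$ such that the following holds for $d\ge d_0$ and $\theta=\pm\sqrt{\lambda/d}$. For each interval $A\subset[-K,K]$ of positive length, with probability tending to one as $N\to\infty$,
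$$\Big|\frac{\ln Z(\epsilon A)}{N\epsilon^3}-\sup_A\Psi\Big|\le\eta .$$

(b) $\Psi$ has exactly three critical points: a local minimum at $0$, the global maximum at $\mu_+=1/(1-g)$, and a strictly lower local maximum at
$$\mu_-=-\frac{1-g}{1+g-g^2}\quad\text{if }g\le g_*,\qquad\qquad\mu_-=-\frac1{2(g+\sqrt g)}\quad\text{if }g\ge g_*.$$
Moreover $|\mu_-|<\mu_c$ if and only if $|\bar m|>\bar m_*$.

Proposition 4 below shows that the rescaled Parisi measure has one atom for $|\mu|\ge\mu_c$ and two atoms for $|\mu|<\mu_c$. For $|\bar m|<\bar m_*$ the mirror state is therefore replica symmetric to leading order, and its overlap is the one found by BP. For $|\bar m|>\bar m_*$ it is a glass.

**Corollary.** In the setting of Theorem 2(a), take $K>\mu_+$ with $\Psi(-K)<\Psi(0)$, and $\eta$ small. The configurations with overlap in $\epsilon[-K,0]$ have exponentially small posterior probability. Yet Glauber dynamics, started from the posterior conditioned on this set, stays in it for
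$$\exp\big(N\epsilon^3[\Psi(\mu_-)-\Psi(0)-4\eta]\big)$$
steps, with probability tending to one. For $g\ge g_*$ the barrier $\Psi(\mu_-)-\Psi(0)$ equals $1/(48(g+\sqrt g)^2)$.

## III. Moment expansions off the Nishimori line

In this section constants depend only on $\bar m$ and $\theta$. We fix $\gamma\in(|\theta|,1)$ and take $\epsilon$ small. Primes denote quantities after one iteration, and $\mathbb E_s$ is the expectation given the root label.

### A. Linearization of the cavity equations

Two beliefs combine by Bayes' rule into
$$a\oplus z=a+\frac{V(a)z}{1+az}.$$
Let $U_0\subset\mathbb C$ be the open disc with diameter $\mathsf X$. For $a$ in the interior of $\mathsf X$, the map $z\mapsto a\oplus z$ is a real Möbius map preserving $\mathsf X$, hence also $U_0$. For $a=x_\pm$ it is constant.

Admissibility means $\theta\overline{U_0}\subset U_0$. Choose an open disc $U\supset\overline{U_0}$ with $\theta\overline U\subset U_0$. Then $(a,y)\mapsto a\oplus\theta y$ is smooth on $\mathsf X\times\overline U$ and takes values in $\overline{U_0}$.

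Our test functions $f(s,y)$ are bounded and holomorphic in $y\in U$, and vanish at $y=0$. Each decomposes uniquely as
$$f=\alpha_1sy+\alpha_2y^2+\big[\alpha_0y+y^3f_0(y)+sy^2f_1(y)\big].$$
We call the bracket the *fast* part. We use the norm $\sum_j|\alpha_j|+\sup_U|f_0|+\sup_U|f_1|$, which is equivalent to the supremum norm.

For a signed measure $\xi$, set $m(\xi)=\xi(sy)$, $v(\xi)=\xi(y^2)$ and $\mathbf w=(m,v)^T$. Let $n(\xi)$ be the dual norm of $\xi$ on fast functions, and $\|\xi\|=\max(|m|,|v|,n)$. All laws below have first marginal $\pi$. The trivial fixed point $\pi\otimes\delta_0$ has norm zero.

**Lemma 1.** Let $P,\tilde P$ have norms at most $\rho$ and fast norms at most $n$. Let $\hat m,\hat v$ be the moments of $(P+\tilde P)/2$. Put $\xi=P-\tilde P$ and $\xi'=\Phi P-\Phi\tilde P$. Then
$$\mathbf w(\xi')=\big[1+J(\hat m,\hat v)+O(n+\rho^2+\epsilon\rho)\big]\mathbf w(\xi)+O(\rho\,n(\xi)),\tag{3}$$
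$$n(\xi')\le\gamma\,n(\xi)+C\rho\|\xi\|,\tag{4}$$
where
$$J(m,v)=\begin{pmatrix}\epsilon+2gm-v&-m\\2m&\epsilon+(2g-4)v\end{pmatrix}.$$
Moreover $(\Phi P)(y^4)\le\gamma P(y^4)+C\rho^2$.

*Proof.* Differentiate $\Phi(\tilde P+u\xi)(f)$ in $u\in[0,1]$. Varying the Poisson intensity adds one point, which changes $Y$ into $Y\oplus\theta y$. Varying $\bar y$ moves $Y$ at rate $-d\theta V(Y)$. Hence $\xi'(f)=\xi(\mathcal Mf)$ with
$$\mathcal Mf(s',y)=d\,\mathbb E\Big[(1+\theta ss')\big(f(s,Y\oplus\theta y)-f(s,Y)\big)-\theta yV(Y)\,\partial f(s,Y)\Big],$$
where $(s,Y)$ has law $\int_0^1\Phi(\tilde P+u\xi)\,du$.

By Cauchy's estimates, the bracket defines a bounded operator that is a $C^2$ function of $Y\in\mathsf X$. So $\|\mathcal M\|\le C$, and $\Phi$ is Lipschitz. In particular $\mathbb E_sY$ and $\mathbb E_sY^2$ are $O(\rho)$. A Taylor expansion at $Y=0$ then gives $\|\mathcal M-\mathcal M_0\|\le C\rho$, where
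$$\mathcal M_0f=\lambda\alpha_1sy+\lambda\alpha_2y^2+\lambda\theta\big[y^3f_0(\theta y)+sy^2f_1(\theta y)\big].$$
This proves (4), the bound on the fourth moment, and the last term of (3).

It remains to compute the block of $\mathcal M$ on $sy$ and $y^2$. The coefficients of $sy$ and $y^2$ in $\mathcal M(sy)$ are
$$\lambda\,\mathbb E[s^2V(Y)],\qquad-\lambda\,\mathbb E[sYV(Y)].$$
In $\mathcal M(y^2)$ they are
$$2\lambda\,\mathbb E[sYV(Y)],\qquad\lambda\,\mathbb E[V(Y)^2-2Y^2V(Y)].$$
Expand these polynomials, using $s^2=1+\kappa s$. The estimates already obtained, with the trivial law as reference, give $\mathbb E[sY]=\hat m+O(\rho^2+\epsilon\rho)$ and $\mathbb EY^2=\hat v+O(\rho^2+\epsilon\rho)$. They also show that every fast monomial has expectation $O(n+\rho^2)$. This yields the four entries of $1+J$. ∎

### B. Evolution of the order parameters

Write $\varrho=m/v$. Let $\tilde P$ be the product of the two marginals of $P$, and set
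$$n^{\rm o}=n(P-\tilde P)=\sup_{|f_1|\le1}|P(sy^2f_1)|.$$
Fix $\bar\varrho>1$ with $\bar\varrho^2<2-g$, and consider the region
$$0<v\le\bar v,\quad0<|\varrho|\le\bar\varrho,\quad n\le Bv^{3/2},\quad n^{\rm o}\le B\sqrt v\,|m|,\quad P(y^4)\le Bv^2.\tag{5}$$
We choose $B$ large, then $\bar v$ small, then $\epsilon_0\ll\bar v$, and put $\delta_0=\sqrt{\bar v}$. The initial law has $v_0=\delta^2$, $m_0=\beta\delta$ and $P_0(y)=0$, so it lies in (5).

Set $\varsigma=\sqrt v+\epsilon$. Lemma 1, applied to $P$ and the trivial law, gives in this region
$$v'=v\big[1+\epsilon+v(\varrho^2+g-2+O(\varsigma))\big].\tag{6}$$

For $m$ we need an error proportional to $m$. Apply the lemma to $P$ and the product law $\tilde P$. The law $\Phi\tilde P$ is again a product, so $m(\xi')=m'$ and $n^{\rm o\prime}\le n(\xi')$. Here $v(\xi)=0$, $\hat m=m/2$ and $\hat v=v$. Therefore
$$m'=m\big[1+\epsilon+v(g\varrho-1+O(\varsigma))\big],\qquad n^{\rm o\prime}\le\gamma n^{\rm o}+Cv|m|.$$
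Dividing by (6) gives
$$\varrho'=\varrho\,\Big[1-v\big((\varrho-1)(\varrho+1-g)+O(\varsigma)\big)\Big].\tag{7}$$

The region (5) is invariant. Its last three conditions persist because their left sides contract by $\gamma$, up to terms $Cv^2$ or $Cv|m|$, while $v$ and $m$ change by factors close to one. The first persists because $\varrho^2+g-2\le-c<0$. The second persists because the drift in (7) points inwards near $\pm\bar\varrho$.

By (6), $v_t$ eventually stays in an interval $[c\epsilon,C\epsilon]$, where $\varsigma=O(\sqrt\epsilon)$. By (7), $\varrho_t$ keeps its sign and is repelled from zero. It eventually stays within $O(\sqrt\epsilon)$ of
$$\varrho_+=1\quad(\beta>0),\qquad\qquad\varrho_-=g-1\quad(\beta<0).$$
Returning to (6), for all large $t$,
$$v_t=\frac{\epsilon}{2-g-\varrho_\pm^2}+O(\epsilon^{3/2}).\tag{8}$$
These are the values in Theorem 1(a).

### C. The two fixed points

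At these values, up to $O(\epsilon^{3/2})$,
$$J=v\begin{pmatrix}g\varrho&-\varrho\\2\varrho&2g-3-g\varrho\end{pmatrix}.$$
The matrix in parentheses has trace $2g-3<0$. Its determinant is $(1-g)(2-g)$ at $\varrho_+$ and $(1-g)(2-g)(1+g-g^2)$ at $\varrho_-$. Both are positive, so its eigenvalues have negative real parts. Hence $1+J$ contracts some Euclidean norm $|\cdot|_*$, independent of $\epsilon$, by a factor $1-2c\epsilon$.

Take two trajectories with the same sign of $\beta$, at large times. By (3) and (4), the quantity
$$\max\big(|\mathbf w(\xi)|_*,\ \epsilon^{-1/2}n(\xi)\big)$$
attached to their difference $\xi$ contracts by $1-c\epsilon$ at each step. Applying this to a trajectory and its shift shows that
$$\xi_t:=\|P_{t+1}-P_t\|$$
decays exponentially. All moments of $P_t$ therefore converge. The weak limit is a fixed point, since $\Phi$ is Lipschitz, and it depends only on the sign of $\beta$. This proves Theorem 1(a).

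### D. Convergence of the messages

Convergence of the law does not imply convergence of the individual messages. Let $(s,y,\tilde y)$ have the limiting law of $(s_i,y_i^t,y_i^{t+1})$. Put $\Delta=y-\tilde y$, so that $D=\mathbb E\Delta^2$, and define
$$S=\mathbb E[s\Delta^2],\qquad T=\mathbb E[\Delta^2(y^2+\tilde y^2)],\qquad X=|S|+T/\sqrt v .$$

**Lemma 2.** Along a trajectory in the region (5),
$$D'=D\Big[1+\epsilon+(2g-2)v-\frac g2D\Big]+O(v\varsigma D+vX+v\xi_t),\tag{9}$$
$$X'\le\gamma X+C\sqrt v\,D+Cv\,\xi_t .\tag{10}$$

The proof is in Appendix A.

*Proof of Theorem 1(b).* By (8), at large times
$$\epsilon+(2g-2)v=v(g-\varrho_\pm^2)+O(\epsilon^{3/2}).$$
The hypothesis of (b) says exactly that $g<\varrho_\pm^2$. So (9) and (10) show that $M_t=\max(D_t,\epsilon^{-1/4}X_t)$ satisfies
$$M_{t+1}\le(1-c\epsilon)M_t+C\xi_t .$$
Since $\xi_t$ decays exponentially, so does $M_t$. ∎

*Proof of Theorem 1(c).* The messages $y^0$ and $y^1$ are independent given $s$, with conditional means $O(v_0)$. Hence $D_0/v_0=2+O(\varsigma)$ and $X_0=O(v_0^{3/2})$.

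At all times $D=O(v)$ and $\xi_t=O(v\varsigma)$. So (10) preserves the bound $X=O(v^{3/2})$. By (6) and (9), the ratio $r=D/v$ obeys
$$r'=r+v\Big[r\Big(g-\varrho^2-\frac g2r\Big)+O(\varsigma)\Big].\tag{11}$$

Choose $c_0>0$ with $(1-g)^2<g-2c_0$. By (7), the times at which $\varrho_t^2>g-c_0$ form an initial segment, over which $\sum v_t$ is bounded by a constant. During this segment (11) keeps $r$ above a positive constant, provided $\bar v$ and $\epsilon_0$ are small. Afterwards the drift in (11) is positive when $r$ is near any sufficiently small fixed constant. So $r$ stays bounded away from zero.

It follows that $r$ eventually stays within $O(\sqrt\epsilon)$ of the stable zero $2(g-\varrho_-^2)/g$. Multiplying by (8) gives the claim. ∎

## IV. The Franz-Parisi potential in the large degree limit

### A. Reduction to a Gaussian model

We use a pair-by-pair replacement, as in [18]. The likelihood ratio $L$ is a product over pairs. The factor of $ij$ is $1+\theta x_ix_j$ for an edge, and $1-d\theta x_ix_j/(N-d)$ otherwise. Replace it by
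$$\exp\Big(\sqrt{\lambda/N}\,W_{ij}x_ix_j+\frac\lambda Ns_is_jx_ix_j-\frac\lambda{2N}x_i^2x_j^2\Big),$$
with independent standard Gaussians $W_{ij}$.

Condition on the labels, and let $c_{ij}$ be the mean of $x_ix_j$ in the restricted Gibbs measure without this factor. By Taylor expansion, inserting either factor changes $\ln Z(A)$ on average by
$$\frac\lambda N\Big(s_is_jc_{ij}-\frac12c_{ij}^2\Big)+O(|\theta|/N)+O(N^{-3/2}).$$
In both models $\ln Z(A)$ has conditional variance $O(N)$, by the Efron-Stein inequality. So the two values of $N^{-1}\ln Z(A)$ differ by $O(d^{-1/2})+o(1)$ in probability. It suffices to treat the Gaussian model.

For that model we use the Parisi formula with constrained overlaps of [16]. Restrict the overlap with the labels to a window around $m$, and the self-overlap $N^{-1}\sum x_i^2$ to a window around $R$. For our prior $R=1+\kappa u$, where $u=N^{-1}\sum x_i$. Suppose that $u+ms$ lies in the interior of $\mathsf X$ for both values of $s$. As $N\to\infty$ and then the windows shrink, the free entropy per vertex tends to
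$$F(u,m)=\frac{\lambda m^2}2-\frac{\lambda R^2}4+\inf_{\zeta,h_0,h_1}\Big[\langle\phi(0,h_0+h_1s)\rangle-h_0u-h_1m-\frac\lambda2\int_0^Rt\,\zeta(t)\,dt\Big].\tag{12}$$
Here $\zeta:[0,R]\to[0,1]$ ranges over nondecreasing step functions, and
$$\partial_t\phi+\frac\lambda2\big(\partial_h^2\phi+\zeta(\partial_h\phi)^2\big)=0,\qquad\phi(R,h)=\ln\langle e^{hx}\rangle .$$
The multiplier of $x^2$ used in [16] has become a multiplier of $x$, because $x^2=1+\kappa x$.

Let $\mathcal I(y)=\langle(1+xy)\ln(1+xy)\rangle$. It is the Legendre transform of $\phi(R,\cdot)$, and $\mathcal I''=1/V$. For every feasible $(u,m)$, including boundary points, the first moment bounds the free entropy by
$$F_{\rm ann}(u,m)=\frac{\lambda m^2}2-\langle\mathcal I(u+ms)\rangle .$$
From now on $m=\epsilon\mu$ with $|\mu|\le K$. We have $\mathcal I(y)=y^2/2-\kappa y^3/6+O(y^4)$, $\langle\mathcal I'(ms)\rangle=O(m^2)$, and $\mathcal I$ is strongly convex. Hence
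$$F_{\rm ann}(0,m)=\epsilon^3\Big(\frac{\mu^2}2+\frac{g\mu^3}3\Big)+O(\epsilon^4),\qquad F_{\rm ann}(u,m)\le F_{\rm ann}(0,m)-cu^2+C\epsilon^4.\tag{13}$$

### B. A martingale form of the variational problem

The next lemma adapts the control representation of Auffinger and Chen [19] and the martingale duality of Mourrat [20]. Its purpose is to split off the annealed term exactly.

Consider martingales $d\alpha_t=\sigma_t\,dB_t$ with values in the interior of $\mathsf X$. They start from $\alpha_0=u+ms$, where $s\sim\pi$ is independent of the Brownian motion $B$. Put
$$Q(t)=\mathbb E\alpha_t^2,\qquad e_t=\sigma_t-\sqrt\lambda\,V(\alpha_t),\qquad\mathcal C=\frac12\int_0^R\mathbb E\frac{e_t^2}{V(\alpha_t)}\,dt .$$

**Lemma 3.** $F=F_{\rm ann}+\inf_\zeta\sup_\alpha\mathcal J(\zeta,\alpha)$, where
$$\mathcal J=-\mathcal C-\frac\lambda2\int_0^R(1-\zeta(t))\,(Q(t)-t)\,dt .$$

*Proof.* Condition on $s$. Let $h=h_0+h_1s$ and $H_t=h+\sqrt\lambda B_t+\lambda\int_0^t\zeta\alpha$. Legendre duality and Itô's formula give
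$$\mathbb E[\alpha_RH_R-\mathcal I(\alpha_R)]\le\mathbb E\phi(R,H_R)\le\phi(0,h)+\frac\lambda2\int\zeta\,\mathbb E\alpha^2 .$$
Both inequalities are equalities for the martingale $\alpha_t=\partial_h\phi(t,H_t)$. Its starting point can be any interior point of $\mathsf X$, by choice of $h$, because $\phi(0,\cdot)-\phi(R,\cdot)$ is bounded.

Next,
$$\mathbb E[\alpha_RH_R]=h\alpha_0+\sqrt\lambda\int\mathbb E\sigma+\lambda\int\zeta\,\mathbb E\alpha^2,\qquad\mathbb E\,\mathcal I(\alpha_R)=\mathcal I(\alpha_0)+\int\mathbb E\frac{\sigma^2}{2V}.$$
Therefore
$$\inf_h\,[\phi(0,h)-h\alpha_0]=-\mathcal I(\alpha_0)+\sup_\alpha\int\mathbb E\Big[\frac\lambda2V-\frac{e^2}{2V}+\frac\lambda2\zeta\alpha^2\Big].$$
The two values of $h_0+h_1s$ can be chosen independently. Average over $s$ and insert the result in (12). The identities $\mathbb EV(\alpha_t)=R-Q(t)$ and $R^2/2=\int_0^R(R-t)\,dt$ then give the lemma. ∎

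We shall use one estimate twice. Suppose $u^2+\mathcal C=O(\epsilon^3)$ and $t=O(\epsilon)$. Then $\mathbb E\alpha_t^2=O(\epsilon)$, and
$$\alpha_t-B_t=\alpha_0+\int_0^t(\sqrt\lambda V-1)\,dB+\int_0^te\,dB$$
is $O(\epsilon)$ in $L^2$. Since $\alpha$ is bounded, $|\alpha|^3\le8|B|^3+C(\alpha-B)^2$. Hence $Q(t)=t+O(\epsilon^{3/2})$ and $\mathbb E|\alpha_t|^3=O(\epsilon^{3/2})$. Together with $\mathbb E\alpha_t=u$, this gives
$$\mathbb EV(\alpha_t)^2=1-2(1-g)t+O(\epsilon^{3/2}),\qquad\mathbb EV(\alpha_t)^3=1+O(\sqrt\epsilon).\tag{14}$$

### C. The order parameter

For $|\mu|\le\mu_c$ put $q_0=|\mu|/\sqrt g$ and $q_1=1/(2(1-g))$. For $|\mu|\ge\mu_c$ put $q_0=q_1=q(\mu)$. In the second case $q(\mu)\ge1/(2(1-g))$. Let $\zeta_*$ be the distribution function of
$$g\,\delta_{q_0}+(1-g)\,\delta_{q_1}.$$

**Proposition 4.** Uniformly in $|\mu|\le K$, both $F(0,\epsilon\mu)$ and $\sup_uF(u,\epsilon\mu)$ equal $\epsilon^3\Psi(\mu)+o(\epsilon^3)$. If $\zeta_\epsilon$ attains the infimum in (12) at $(0,\epsilon\mu)$ up to $o(\epsilon^3)$, then $\zeta_\epsilon(\epsilon\tau)\to\zeta_*(\tau)$ for almost every $\tau$.

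Cover the feasible pairs $(u,m)$ by finitely many small windows, and use (13) near the boundary. Proposition 4 and Section IV.A then give Theorem 2(a).

To prove the proposition, define
$$\omega(\tau)=\int_\tau^\infty(1-\zeta_*),\qquad\Gamma(\tau)=\mu^2+\tau-(1-g)\tau^2-2\int_0^\tau\omega .$$
The choice of $\zeta_*$ ensures that
$$\Gamma\ge0\text{ on }[0,q_0],\qquad\Gamma=0\text{ on }[q_0,q_1],\qquad\Gamma\le0\text{ on }[q_1,\infty).\tag{15}$$
Indeed, for $|\mu|\le\mu_c$ the three pieces are $g(\tau-q_0)^2$, $0$ and $-(1-g)(\tau-q_1)^2$. For $|\mu|\ge\mu_c$ we have $\Gamma(q)=0$ and $\Gamma'(q)=1-2(1-g)q\le0$, and $\Gamma$ is convex before $q$ and concave after it.

Finally, set
$$\mathcal L=-\frac12\int\omega^2-\frac12\int(1-\zeta_*)\Gamma=-\frac{\mu^2}2\omega(0)+\frac12\int\big[\omega^2-\omega\,(1-2(1-g)\tau)\big]d\tau .$$
The two forms agree by integration by parts. Evaluating the second gives
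$$\mathcal L=\Psi(\mu)-\mu^2/2-g\mu^3/3.$$
By (13), we must show that the correction term in Lemma 3 is $\epsilon^3\mathcal L+o(\epsilon^3)$.

### D. Upper bound

Take $\zeta(t)=\zeta_*(t/\epsilon)$, and put $\Omega(t)=\epsilon\,\omega(t/\epsilon)$. Since $Q\ge0$, we have $\mathcal J\le C\epsilon^3-\mathcal C$. By (13), we may therefore assume $u^2+\mathcal C=O(\epsilon^3)$, so that (14) applies.

Integrating by parts,
$$\mathcal J=-\mathcal C-\frac\lambda2\Omega(0)Q(0)-\frac\lambda2\int\Omega\,(Q'-1).$$
Here $Q(0)\ge m^2$ and $Q'=\mathbb E\sigma^2\ge\lambda\mathbb EV^2+2\sqrt\lambda\,\mathbb E[Ve]$. Completing the square gives
$$-\frac{e^2}{2V}-\lambda^{3/2}\Omega Ve\le\frac{\lambda^3}2\Omega^2V^3.$$
Hence, by (14),
$$\mathcal J\le-\frac\lambda2\Omega(0)m^2+\frac12\int\Big[\lambda^3\Omega^2\,\mathbb EV^3-\lambda\Omega\,(\lambda\mathbb EV^2-1)\Big]dt=\epsilon^3\big[\mathcal L+O(\sqrt\epsilon)\big].$$

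### E. Lower bound

Take $u=0$, so that $R=1$. We construct one martingale that works for every $\zeta$. Fix a smooth function $\varphi$ with compact support in $(0,\infty)$, put $w=\omega+\varphi'$, and let
$$d\alpha_t=\big(\sqrt\lambda-\epsilon\,w(t/\epsilon)\big)V(\alpha_t)\,dB_t .$$
Since $\mathbb EV\le1$, we have $\mathcal C\le\frac{\epsilon^3}2\int w^2$. By (14), uniformly for bounded $\tau$,
$$Q(\epsilon\tau)-\epsilon\tau=\epsilon^2\big[\Gamma(\tau)-2\varphi(\tau)+O(\sqrt\epsilon)\big].$$

Larger times require a non-perturbative bound, proved in Appendix B.

**Lemma 5.** There is $c>0$ such that, for $|a_0|\le c$ and $t\le2$, the solution of $da_t=V(a_t)\,dB_t$ satisfies
$$\mathbb E(a_t-a_0)^2\le V(a_0)^2\,t-ct^2.$$

Our martingale is this process run for a time $\lambda t+O(\epsilon^2)$. So on $[0,1]$,
$$Q(t)-t\le C\epsilon^2+C\epsilon t-ct^2.$$
Hence $Q(t)\le t$ for $t\ge\epsilon\tau_1$, where $\tau_1$ is a large constant. These times contribute nonnegatively to $\mathcal J$.

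On $[0,\tau_1]$, property (15) gives $(1-\zeta(\epsilon\tau))\Gamma\le(1-\zeta_*)\Gamma$ pointwise. Also $\int\omega\varphi'=\int(1-\zeta_*)\varphi$. Collecting terms, uniformly in $\zeta$,
$$\epsilon^{-3}\mathcal J\ge\mathcal L+\int\big(\zeta_*(\tau)-\zeta(\epsilon\tau)\big)\varphi(\tau)\,d\tau-\frac12\int\varphi'^2-o(1).\tag{16}$$

The choice $\varphi=0$ gives the matching lower bound. For near-minimizers, let $\zeta$ be any subsequential limit of the monotone functions $\zeta_\epsilon(\epsilon\,\cdot)$. Then (16) and the upper bound give $\int(\zeta_*-\zeta)\varphi\le\frac12\int\varphi'^2$ for every $\varphi$. Replacing $\varphi$ by small multiples of $\pm\varphi$ shows that $\zeta=\zeta_*$ almost everywhere. This proves Proposition 4. ∎

### F. Shape of the potential and metastability

Differentiating (2) gives $\Psi'(\mu)=\mu\,[1+g\mu-\bar q(\mu)]$, where
$$\bar q(\mu)=\tfrac12+\sqrt g\,|\mu|\quad(|\mu|\le\mu_c),\qquad\qquad\bar q(\mu)=q(\mu)\quad(|\mu|\ge\mu_c).$$
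The two expressions have equal slopes at $\pm\mu_c$, so $\bar q$ is convex. Its slope at infinity is $(2-g)^{-1/2}>g$. The bracket is therefore concave, positive at $0$, and negative for large $|\mu|$. It has exactly one zero of each sign.

Substitution identifies these zeros as $\mu_\pm$. The negative one satisfies $|\mu_-|<\mu_c$ exactly when $g+\sqrt g>1$, that is, when $g>g_*$. Since $\Psi(\mu)-\Psi(-\mu)=2g\mu^3/3$, the maximum at $\mu_-$ is the lower one. This proves Theorem 2(b).

The first statement of the Corollary follows at once. For the second, one update changes the overlap by $O(1/N)$. To leave $\epsilon[-K,0]$, the dynamics must therefore visit a thin window $\epsilon A$ at one of its ends. By stationarity of the posterior, the probability of being there at a given step is at most $Z(\epsilon A)/Z(\epsilon[-K,0])$. Theorem 2(a) and a union bound over steps conclude. ∎

## V. Conclusions

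The range $0<\bar m^2<1/3$, which shows a single type of bifurcation on the Nishimori line, splits in two once the mirror state is included. The dividing point is $(1-g)^2=g$. It marks both the loss of convergence of BP at finite degree and the breaking of replica symmetry at large degree. Beyond it, the overlap reached by BP differs from that of the metastable state.

Three questions remain open. We expect Theorem 2 to hold at fixed degree whenever the KS bound is tight, but our proof requires the degree to grow as $\epsilon\to0$. The borderline case $|\bar m|=\bar m_*$ of Theorem 1 needs the next order of the expansion. Finally, we have not followed the instability line away from the threshold, where the simulations of [1] place it near $\bar m=0.46$ for $d=4$ and $\epsilon=0.44$.

## Appendix A: Proof of Lemma 2

Given $s$, the incoming triples $(s',y,\tilde y)$ form a Poisson process, whose intensity is $d(1+\theta ss')$ times their law. Let $Y,\tilde Y$ be the two outputs and $G=Y-\tilde Y$. Write $\nabla$ for the change caused by adding one point. In this appendix $\|\cdot\|$ is the $L^2$ norm over the added points, with respect to the intensity.

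The Fock space identity [21] states that, for a square-integrable functional $H$ of a Poisson process,
$$\mathbb E_sH^2=\sum_{k\ge0}\frac1{k!}\|\mathbb E_s\nabla^kH\|^2 .$$
Applying it to $\nabla^kH$ shows that the terms of order at least $k$ sum to at most $\frac1{k!}\mathbb E_s\|\nabla^kH\|^2$.

Put $\mathcal E=v\varsigma D+vX+v\xi_t$. We use the bounds
$$D\le Cv,\qquad\xi_{t+1}\le C\xi_t,\qquad\xi_t\le C\min(v,\sqrt D),\qquad v\sqrt{DT}\le\mathcal E.$$
Let $p(a,y)=\theta yV(a)/(1+\theta ay)$. Then
$$\nabla Y=p(Y,y),\qquad\nabla G=p(Y,y)-p(\tilde Y,\tilde y)=\theta\Delta+O(|Y\Delta|+|G\tilde y|).$$

*Order zero.* We have $(\mathbb E_sG)^2=O(\xi_t^2)=O(\mathcal E)$. The tail bound for $k=1$ gives $\mathbb E_sG^2\le CD+Cv\,\mathbb E_sG^2$, so $\mathbb E_sG^2\le CD$.

*Order one.* The function $a\mapsto p(a,\tilde y)$ is holomorphic on $U$ and bounded by $C|\tilde y|$. Replacing $\tilde Y$ by $Y$ in its expectation therefore costs $O(\xi_t|\tilde y|)$, and
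$$\mathbb E_s\nabla G=\theta\Delta\;\mathbb E_s\frac{V(Y)}{(1+\theta Yy)(1+\theta Y\tilde y)}+O(\xi_t|\tilde y|).$$
We have $\mathbb E_sY=ms+O(v\varsigma)$ and $\mathbb E_sY^2=v+O(v\varsigma)$. So the expectation equals
$$1+\kappa ms-v+O\big(v\varsigma+v|y|+v|\tilde y|\big).$$
Hence
$$\|\mathbb E_s\nabla G\|^2=\lambda(D+\theta sS)(1+2\kappa ms-2v)+O(\mathcal E).$$

*Higher orders.* We can write $\nabla^2Y=\theta^2y_1y_2\,k(Y,y_1,y_2)$, with $k$ smooth and $k(0,0,0)=\kappa$. With $z=(y+\tilde y)/2$ we have $y_1y_2-\tilde y_1\tilde y_2=\Delta_1z_2+z_1\Delta_2$. Therefore $\nabla^2G$ equals $\kappa\theta^2(\Delta_1z_2+z_1\Delta_2)$, up to a remainder bounded by a constant times
$$|\Delta_1z_2+z_1\Delta_2|\,(|Y|+|y_1|+|y_2|)+|\tilde y_1\tilde y_2|\,(|G|+|\Delta_1|+|\Delta_2|).$$
Fourth moments are $O(v^2)$ by (5), so the remainder has mean squared norm $O(v^2D+vT)$. The main term has squared norm $O(vD)$.

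The terms with $k\ge2$ sum to a value between $\frac12\|\mathbb E_s\nabla^2G\|^2$ and $\frac12\mathbb E_s\|\nabla^2G\|^2$. Up to $O(\mathcal E)$, both bounds equal half the squared norm of the main term. Using $\Delta z=(y^2-\tilde y^2)/2$ and $z^2=(y^2+\tilde y^2)/2-\Delta^2/4$, this is
$$2gD\,(v-D/4)+O(\mathcal E).$$

Adding the three contributions,
$$\mathbb E_sG^2=D\Big[\lambda+(2g-2)v-\frac g2D\Big]+s\,(\lambda\theta S+2\kappa mD)+O(\mathcal E).$$
Averaging over $s$ gives (9). Multiplying by $s$ before averaging gives $S'=\lambda\theta S+O(vD+\mathcal E)$.

For $T$, apply the tail bound with $k=1$ to $H=GY$. We have $(\mathbb E_sH)^2\le CvD$ and
$$\nabla H=\theta^2\Delta y+O\big(|Y\Delta|+|G|(|y|+|\tilde y|)\big).$$
The same holds for $G\tilde Y$. Averaging over $s$ gives $T'\le|\theta|\,T+CvD$, since $d\theta^4=\lambda\theta^2$ is smaller than $|\theta|$ by a fixed margin. Together with the bound on $S'$, this proves (10). ∎

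## Appendix B: Proof of Lemma 5

The process $a_t$ has the law of the posterior mean of a variable $x\in\{x_\pm\}$, of prior mean $a_0$, observed through a Gaussian channel of signal-to-noise ratio $t$. Write the prior as $(1\pm\bar m')/2$ and put $b=1-\bar m'^2$. For small $a_0$, $b$ exceeds $2/3$ by a fixed amount, because $\bar m^2<1/3$.

Let $f_\pm$ be the two output densities and $\ell=\frac12\ln(f_+/f_-)$. Let $\tilde{\mathbb E}$ be the expectation under $(f_++f_-)/2$, for which $\ell$ is symmetric. With $V_0=V(a_0)$,
$$\mathbb EV(a_t)=V_0\,\tilde{\mathbb E}\frac1{\cosh\ell\,(\cosh\ell+\bar m'\sinh\ell)}=V_0\,\tilde{\mathbb E}\frac1{1+b\sinh^2\ell}.$$
Under $f_+$, $\ell$ is Gaussian with mean and variance $tV_0/b$. Hence $\tilde{\mathbb E}[\ell\tanh\ell]=tV_0/b$.

Comparing power series gives $3\sinh z\le z(2+\cosh z)$ for $z\ge0$. With $z=2|\ell|$, this is the second inequality in
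$$\frac{\sinh^2\ell}{1+b\sinh^2\ell}+\Big(b-\frac23\Big)\tanh^4\ell\ \le\ \frac{\sinh^2\ell}{1+\frac23\sinh^2\ell}\ \le\ \ell\tanh\ell .$$
The first inequality follows from $2/3<b\le1$. Therefore
$$\mathbb E(a_t-a_0)^2=V_0-\mathbb EV(a_t)\le V_0^2\,t-bV_0\Big(b-\frac23\Big)\tilde{\mathbb E}\tanh^4\ell .$$
Finally, $\tilde{\mathbb E}\tanh^4\ell\ge ct^2$ for $t\le2$. ∎
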